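# HARMONIC ANALYSIS ON THE TORUS AND A DICHOTOMY FOR THE SHALLOW APPROXIMATION OF PRODUCTS

Claude

*Autonomous unpublished manuscript*

This note determines which products $\Phi(x_1)\cdots\Phi(x_d)$ can be approximated in $L_2$ by a small network with a single non-polynomial layer. The factor $\Phi$ is any square-integrable scalar function, or any measurable unitary-valued function with irreducible range. The inputs are independent, with a common density that is locally bounded below on a connected open set. The polynomial layers have fixed degree, and the weights are unrestricted. There are only two possibilities: either $\Phi$ has an explicit exceptional form and a bounded number of neurons is enough, or the number of neurons must be exponential in $d$. The starting point is de la Salle's proof [2] of Daniely's depth separation theorem [1].

## 1. The dichotomy

Fix an integer $k\geq1$. A *$(k,m)$-neuron* is a function
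$$x\mapsto A(x)\,g(q_1(x),\dots,q_m(x)),$$
where the $q_i$ are real polynomials of degree $\leq k$, $A$ is a polynomial of degree $\leq m$, and $g\colon\mathbf R^m\to\mathbf C$ is Borel and locally bounded. Let $\mathcal N(k,m,r)$ be the set of sums of $r$ such neurons, each with its own $A$, $g$ and $q_i$.

A depth 2 network of width $r$ with a locally bounded Borel activation $\sigma$ belongs to $\mathcal N(1,1,r)$. One may also put polynomial layers of any width before and after the activation. The result has the form $R(x,\sigma(q_1(x)),\dots,\sigma(q_w(x)))$, and it belongs to $\mathcal N(k,m,(w+1)^m)$ if $\deg q_i\leq k$ and $\deg R\leq m$.

Throughout, $\Omega\subset\mathbf R^s$ is a nonempty connected open set, and $\mu$ is an absolutely continuous measure on $\Omega$ whose density has a positive lower bound on every compact subset. Gaussian measures and the uniform measure on a cube are examples. For matrices, $\|\cdot\|$ is the operator norm, and $L_2$ norms are taken with the Hilbert-Schmidt norm.

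**Theorem 1.1.** *Let $\varphi\in L_2(\mu)$ have norm $1$, and put $F_d(x)=\varphi(x_1)\cdots\varphi(x_d)$. Exactly one of the following holds.*

*(a) $\varphi=e^Q$ almost everywhere, for a complex polynomial $Q$ of degree $\leq k$. Then $F_d$ is a single $(k,2)$-neuron.*

*(b) There are $c,C>0$ such that, for all $d,r\geq 1$, all $m\leq1+cd$ and all square-integrable $G\in\mathcal N(k,m,r)$,*
$$\Big\|\int G\,F_d\,d\mu^{\otimes d}\Big\|^2\leq C\,r\,e^{-cd}\,\|G\|^2_{L_2(\mu^{\otimes d})}.\tag{1}$$

**Theorem 1.2.** *Assume that $\mu$ is a probability measure. Let $\Phi\colon\Omega\to\mathrm U(n)$ be a Borel map whose essential range acts irreducibly on $\mathbf C^n$, and put $F_d(x)=\Phi(x_1)\cdots\Phi(x_d)$. Exactly one of the following holds.*

*(a) $\Phi=e^{P}U$ almost everywhere, where $U\in\mathrm U(n)$ and $P$ is a polynomial of degree $\leq k$ with values in a commutative Lie subalgebra of $\mathfrak u(n)$ normalized by $U$. Then every entry of $F_d$ belongs to $\mathcal N(k,1,n)$.*

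*(b) Assertion (b) of Theorem 1.1 holds for $F_d$.*

By the Peter-Weyl theorem, this gives the exact limiting error for any continuous function of a product in a compact group. Let $K$ be a compact metrizable group and $p\colon\Omega\to K$ a Borel map. Call $p$ *aperiodic* if its essential range lies neither in a proper closed subgroup nor in a coset of a proper closed normal subgroup. Let $\Gamma_k$ be the set of one-dimensional characters $\chi$ of $K$ such that $\chi\circ p=e^{iQ}$ almost everywhere, for a real polynomial $Q$ of degree $\leq k$.

**Corollary 1.3.** *Assume that $\mu$ is a probability measure and that $p$ is aperiodic. Let $f\in C(K)$, and let $f_k$ be its orthogonal projection on the closed span of $\Gamma_k$ in $L_2(K)$. If $r_d\to\infty$, $\log r_d=o(d)$ and $1\leq m_d=o(d)$, then*
$$\lim_{d\to\infty}\ \inf_{G\in\mathcal N(k,m_d,r_d)}\big\|f(p(x_1)\cdots p(x_d))-G\big\|_{L_2(\mu^{\otimes d})}=\|f-f_k\|_{L_2(K)}.$$

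Here are some comments on these statements.

- The class $\mathcal N(k,m,r)$ is stable under complex conjugation. So (1) gives $\|F-G\|_2^2\geq\|F\|_2^2-Cre^{-cd}$ for every entry $F$ of $F_d$.
- Take $\mu$ Gaussian and $K=\mathbf R/2\pi\mathbf Z$. For $k=1$, the corollary covers $\cos|x|^2$ and $\cos\langle x,y\rangle$, which are targets of the types used in [3] and [1]. It shows that $\cos\sum x_i^{k+1}$ is hard in degree $k$, and that $\cos\sum|x_i|$ is hard in every fixed degree. With $K=\{\pm1\}$, the same holds for $\prod\operatorname{sign}(x_i)$.
- If $K$ has no nontrivial one-dimensional character, as for $\mathrm{SO}(3)$, then $f_k$ is the mean of $f$ for *every* aperiodic $p$. So the weakest form of quasirandomness, a notion whose relevance is raised in [2], already prevents subexponential networks from beating a constant. The same conclusion holds for every finite group, since $\Omega$ is connected.
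- The exponential order is optimal when $\Phi$ is unitary and Lipschitz and $\mu$ is uniform on $(0,1)^s$. Indeed $\int|\nabla F_d|^2=O(d)$, so any fixed accuracy is reached by truncating the cosine series to the $e^{O(d)}$ frequencies of Euclidean length $O(\sqrt d)$.
- Some hypothesis on $\mu$ is necessary: on a finite set, one neuron computes every function. I do not know what happens for disconnected $\Omega$. The constants $c,C$ depend on $k$, $\mu$ and the factor, and are not explicit.

The separations of Eldan and Shamir [3], Daniely [1], and Venturi, Jelassi, Ozuch and Bruna [8] concern $k=1$ and particular families of targets. De la Salle [2] removed Daniely's bound on the weights by comparing ranks with Hilbert-Schmidt norms. Zhu and Ren [10] treat arbitrary ridge functions on a cube by bounding the trace of a tensor power of a matrix of test functions in terms of its rank and Hilbert-Schmidt norm. Section 2.2 has the same outline. The rank bound used there is the count of shifted partial derivatives, with which Kayal [5] showed that $x_1\cdots x_d$ is not exactly a short sum of powers of low-degree polynomials.

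The closest result to Theorem 1.1 is that of Wei, Wu, Liu and Liu [9]: the tensor powers of every non-Gaussian bosonic state have exponential approximate Gaussian rank. This corresponds to Lebesgue measure, $k=2$ and Gaussian neurons. Their proof begins with Gaussian postselection, an operation specific to that class. I know of no earlier counterpart of Theorem 1.2. Nothing is claimed here against general networks with several non-polynomial layers, for which see [6] and [7].

Both theorems will follow from a statement about functions on a torus that are close to the identity. Give $\mathbf T^S=(\mathbf R/2\pi\mathbf Z)^S$ its Haar probability measure. For $\alpha\in\mathbf Z^S$, put $e_\alpha(\theta)=e^{i\langle\alpha,\theta\rangle}$ and $|\alpha|=\sum|\alpha_i|$. Let $\mathcal T_k$ be the span of the $e_\alpha$ with $|\alpha|\leq k$, and let $\Pi$ be the orthogonal projection on $\mathcal T_k$, applied entrywise to matrices. Neurons on a torus are defined as before, with real $q_i\in\mathcal T_k$ and $A\in\mathcal T_m$.

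Call $\ell\in L_2(\mathbf T^S;M_n(\mathbf C))$ *$\tau$-admissible* if $\|\ell-1\|_2<\tau^{k+1}$, and either $\ell$ is unitary-valued or $\Pi\ell=1$.

**Proposition 1.4.** *There is $C_0=C_0(k,S,n)$ with the following property. Let $0<\tau\leq1/C_0$ and put*
$$\lambda(\ell)=\Big\|\int(\Pi\ell)(\Pi\ell)^*\Big\|+C_0\tau\|\ell-1\|_2^2 .$$
*If $\ell_1,\dots,\ell_N$ are $\tau$-admissible, $A_0,\dots,A_N\in M_n(\mathbf C)$, and $G\in\mathcal N(k,m,r)$ on $(\mathbf T^S)^N$, then*
$$\Big\|\int G\,A_0\ell_1(\theta_1)A_1\cdots\ell_N(\theta_N)A_N\,d\theta\Big\|^2\leq2r\binom{N+m}{m}\tau^{-2m}\prod_{i=0}^N\|A_i\|^2\prod_{i=1}^N\lambda(\ell_i)\ \|G\|_2^2 .$$

The Cauchy-Schwarz inequality would give $\|\int\ell\ell^*\|$ in place of $\lambda(\ell)$. The Proposition says that the frequencies above $k$ contribute almost nothing, and it assumes no smoothness. We deduce the theorems from it now, and prove it in Section 2.

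### 1.1. From the torus to $\Omega$

Define $y\colon\mathbf T^{3s}\to[-1,1]^s$ by
$$y_i(\theta)=\tfrac13(\cos\theta_{3i-2}+\cos\theta_{3i-1}+\cos\theta_{3i}).$$
The law of $\cos\theta_1$ has a density in $L_{3/2}$. By Young's inequality the law of $y$ has a bounded density, which is positive inside the cube. We identify a function on the cube with its composition with $y$.

A *window* is a pair $(x,\eta)$ with $\eta>0$ and $x+\eta[-1,1]^s\subset\Omega$. The set of windows is connected. If $\varphi$ is locally square-integrable, put $\varphi_{x,\eta}=\varphi(x+\eta y)\in L_2(\mathbf T^{3s})$. Since the density of $y$ is bounded, $\varphi_{x,\eta}$ depends continuously on the window. It tends to the constant $\varphi(x)$ as $\eta\to0$ whenever $x$ is a Lebesgue point in the $L_2$ sense.

**Lemma 1.5.** *An element of $\mathcal T_k$ that is almost everywhere a function of $y$ is a polynomial in $y$ of degree $\leq k$.*

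*Proof.* It is even in each variable, so it equals $R(\cos\theta_1,\dots,\cos\theta_{3s})$ with $\deg R\leq k$. Almost everywhere on $(-1,1)^{3s}$, $R$ is a function of the $s$ averages that define $y$. So its derivatives vanish in all directions that preserve these averages. □

The next lemma says that a gain on an arbitrarily small part of the measure is enough.

**Lemma 1.6.** *Let $\Psi\colon\Omega^B\to M_n(\mathbf C)$ be Borel with $\int\|\Psi\|^2d\mu^{\otimes B}=1$. Let $z\colon\mathbf T^S\to\mathbf R^{sB}$ have coordinates in $\mathcal T_1$, let $q\in\mathcal T_k$, let $\omega$ be a finite measure on $\mathbf R^{sB}$, and let $\tau\leq1/C_0$. Assume the following.*

- *For $\omega$-almost every $w$, the map $w+z$ has values in $\Omega^B$, and $\ell_w=e^{-q}\Psi(w+z)$ is $\tau$-admissible.*
- *The image $\nu$ of $|e^{-q(\theta)}|^2d\theta\,d\omega(w)$ under $(\theta,w)\mapsto w+z(\theta)$ satisfies $\nu\leq\mu^{\otimes B}$.*
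- *The number $\gamma=\int\big(\int\|\ell_w\|^2d\theta-\lambda(\ell_w)\big)d\omega(w)$ is positive.*

*Then assertion (b) holds for $F_d=\Psi(x_1)\cdots\Psi(x_d)$, with $\mu^{\otimes B}$ in place of $\mu$.*

*Proof.* Write $\mu^{\otimes B}=\nu+\mu'$ and expand the $d$-th tensor power. In one term of the expansion, let $I$ be the set of indices that carry $\nu$. Fix $x_i$ for $i\notin I$, and put $x_i=w_i+z(\theta_i)$ with $w_i$ fixed for $i\in I$. The function
$$\widetilde G=G\prod_{i\in I}e^{-\overline{q(\theta_i)}}$$
belongs to $\mathcal N(k,m+2,r)$ on $(\mathbf T^S)^I$. The two new arguments are the real and imaginary parts of $\sum q(\theta_i)$.

Since $\Psi(w+z)|e^{-q}|^2=e^{-\bar q}\ell_w$, Proposition 1.4 bounds the norm of the integral over the $\theta_i$ by
$$M^{1/2}\prod_{i\notin I}\|\Psi(x_i)\|\prod_{i\in I}\lambda(\ell_{w_i})^{1/2}\ \|\widetilde G\|_2,\qquad M=2r\binom{d+m+2}{m+2}\tau^{-2m-4}.$$
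Integrate over the fixed variables, sum over $I$, and apply the Cauchy-Schwarz inequality. The quantities $\|\widetilde G\|_2^2$ add up to $\|G\|_2^2$. So the left side of (1) is at most
$$M\Big(\int\|\Psi\|^2d\mu'+\int\lambda(\ell_w)\,d\omega\Big)^d\|G\|_2^2=M(1-\gamma)^d\|G\|_2^2 .$$
If $c$ is small enough and $m\leq1+cd$, then $M\leq Cre^{\gamma d/2}$. □

### 1.2. Proof of Theorem 1.1

If (a) holds, then $G=\overline{F_d}$ contradicts (b). Assume that (a) fails.

We claim that there are a window $(x,\eta)$ and a polynomial $Q$ of degree $\leq k$ with two properties. First, $f=(\varphi e^{-Q})_{x,\eta}$ is as close to $1$ in $L_2$ as we wish. Second, on the cube $x+\eta[-1,1]^s$, the function $\varphi$ is not almost everywhere the exponential of a polynomial of degree $\leq k$.

If $\varphi$ is such an exponential on no cube, take a Lebesgue point $x$ with $\varphi(x)\neq0$, the constant $Q=\log\varphi(x)$, and $\eta$ small.

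Otherwise $\varphi=e^Q$ on some cube. Let $O$ be the largest open subset of $\Omega$ on which $\varphi=e^Q$ almost everywhere. Since $O\neq\Omega$ and $\Omega$ is connected, $O$ has a boundary point in $\Omega$. Choose $x\in O$ close to this point, and let $\eta_0$ be the sup-norm distance from $x$ to $\Omega\setminus O$. Then $f\to1$ as $\eta$ decreases to $\eta_0$. If we had $\varphi=e^{Q'}$ on the cube for some $\eta>\eta_0$, then $e^{Q'}=e^Q$ near $x$ and hence everywhere. This would contradict the maximality of $O$. The claim follows.

The map $(f,q_1)\mapsto\Pi(fe^{-q_1})$ from $L_2\times\mathcal T_k$ to $\mathcal T_k$ is smooth. At $(1,0)$ its value is $1$ and its derivative in $q_1$ is $-\mathrm{id}$. By the implicit function theorem, for $f$ close to $1$ there is a small $q_1\in\mathcal T_k$ such that
$$\ell:=fe^{-q_1}=1+h,\qquad\Pi h=0,$$
with $\|h\|_2$ small. In particular we can make $\ell$ $\tau$-admissible for $\tau=1/(2C_0)$.

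If $h$ were zero, then $q_1=\log f$ would be a function of $y$, and Lemma 1.5 would contradict the second property of the window. Hence
$$\int|\ell|^2-\lambda(\ell)=\tfrac12\|h\|_2^2>0 .$$
Apply Lemma 1.6 with $B=1$, $z=\eta y$, $q=Q(x+\eta y)+q_1$, and $\omega$ a small multiple of the Dirac mass at $x$. The condition $\nu\leq\mu$ holds because $y$ has a bounded density. □

### 1.3. Proof of Theorem 1.2

In case (a) we have $F_d=\exp\big(\sum_iU^{i-1}P(x_i)U^{1-i}\big)U^d$. After diagonalizing the commutative algebra, every entry is a combination of $n$ functions $e^{iq}$ with $q$ real of degree $\leq k$. Some entry has squared $L_2$ norm at least $1/n$, so (b) fails. It remains to show that (a) or (b) holds.

Let $\mathcal L$ be the closure in $L_2(\mathbf T^{3s};\mathrm U(n))$ of the set of products
$$e^{iQ(y)}\,\Phi_{x_1,\eta_1}\cdots\Phi_{x_B,\eta_B},\tag{2}$$
where $B\geq1$, the windows are arbitrary, and $Q$ is a real polynomial of degree $\leq k$. The $L_2$ distance between unitary-valued functions is invariant under left and right multiplication, so $\mathcal L$ is a closed semigroup.

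In this subsection, $K$ denotes the closed group generated by the essential range of $\Phi$ and the scalars of modulus one. Every element of $\mathcal L$ is a $K$-valued function of $y$. The constants in $\mathcal L$ form a closed subsemigroup of $\mathrm U(n)$, hence a group. They include $\Phi(x)$ for every Lebesgue point $x$. So $\mathcal L$ contains $K$ and all the functions $e^{iQ}$.

Consider the condition
$$\|\ell-\Pi\ell\|_2=o(\|\ell-1\|_2)\qquad\text{as }\ell\to1\text{ in }\mathcal L.\tag{3}$$
The theorem follows from the next two lemmas.

**Lemma 1.7.** *If (3) fails, then (b) holds.*

*Proof.* There is $a>0$ such that $\mathcal L$ contains elements $\ell$ for which $\varepsilon=\|\ell-1\|_2>0$ is arbitrarily small and $h=\ell-\Pi\ell$ satisfies $\|h\|_2^2\geq a\varepsilon^2$.

By irreducibility and Burnside's theorem, some $U_1,\dots,U_J\in K$ span $M_n(\mathbf C)$. So there is $a'>0$ with $\sum_j|\langle U_j\xi,\xi'\rangle|^2\geq a'$ for all unit vectors $\xi,\xi'$. Equivalently, $\sum_jU_jXU_j^*\geq a'\operatorname{tr}X$ for all $X\geq0$. On $\mathbf T^S=(\mathbf T^{3s})^J$, put
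$$\tilde\ell(\theta^1,\dots,\theta^J)=\prod_{j=1}^JU_j\ell(\theta^j)U_j^* .$$
Then $\|\tilde\ell-1\|_2\leq J\varepsilon$. Expand the product in terms of $\ell-1$. Since the variables $\theta^j$ are independent, the terms of order at least two are $O(\varepsilon^2)$ in $L_2$. So $\tilde h=\tilde\ell-\Pi\tilde\ell$ equals $\sum_jU_jh(\theta^j)U_j^*+O(\varepsilon^2)$. As $h$ has mean zero, we get, for small $\varepsilon$,
$$\int\tilde h\tilde h^*=\sum_jU_j\Big(\int hh^*\Big)U_j^*+O(\varepsilon^3)\geq\tfrac12aa'\varepsilon^2 .$$
By Parseval's identity, $\int(\Pi\tilde\ell)(\Pi\tilde\ell)^*=1-\int\tilde h\tilde h^*$. Choose first $\tau\leq1/C_0$ with $C_0\tau J^2\leq aa'/4$, and then $\varepsilon$ small. We obtain
$$\|\tilde\ell-1\|_2<\tau^{k+1},\qquad\lambda(\tilde\ell)<1 .\tag{4}$$

These conditions are open in $L_2$. Each $U_j\ell U_j^*$ belongs to $\mathcal L$, so we can replace it by a product of the form (2) and keep (4). The resulting function can be written $e^{-q}\Psi(w_0+z)$. Here $\Psi(x_1,\dots,x_B)=\Phi(x_1)\cdots\Phi(x_B)$, the function $q\in\mathcal T_k$ is purely imaginary, and each of the $B$ components of $z$ has the form $\eta\,y(\theta^j)$.

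By continuity in the windows, (4) holds for $\ell_w=e^{-q}\Psi(w+z)$ whenever $w$ lies in a small closed ball around $w_0$. Let $\omega$ be $\delta$ times Lebesgue measure on this ball. The measure $\nu$ of Lemma 1.6 then has density at most $\delta$ and compact support in $\Omega^B$. So $\nu\leq\mu^{\otimes B}$ for small $\delta$.

Lemma 1.6 now gives (b) when $B$ divides $d$. For other $d$, fix the remaining variables, of which there are fewer than $B$, and integrate over them afterwards. □

**Lemma 1.8.** *If (3) holds, then (a) holds.*

*Proof.* We adapt the proof of the closed subgroup theorem of von Neumann and Cartan. Let $\mathfrak w$ be the set of polynomial maps $P\colon\mathbf R^s\to\mathfrak u(n)$ such that $e^{tP(y)}\in\mathcal L$ for all $t\geq0$. They take values in the Lie algebra $\mathfrak k$ of $K$. By (3), applied to $e^{tP}$ as $t\to0$, and by Lemma 1.5, they all have degree $\leq k$.

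*Step 1. $\mathfrak w$ is a Lie algebra.* By the Lie product formula, $\mathfrak w$ is a closed convex cone. It is invariant under conjugation by $K$. It contains $\mathfrak k$ and all the scalar polynomials $iQ$ with $Q$ real of degree $\leq k$.

Let $P\in\mathfrak w$ and $P_0=P-\frac1n\operatorname{tr}P\in\mathfrak w$. By Schur's lemma, $\int_KUP_0U^*dU=0$. So a linear form that is nonnegative on $\mathfrak w$ vanishes on all the $UP_0U^*$, and in particular on $P_0$. By the Hahn-Banach theorem, $-P_0\in\mathfrak w$, and hence $-P\in\mathfrak w$. Thus $\mathfrak w$ is a vector space. It is stable under brackets because
$$e^{[P,R]}=\lim_{j\to\infty}\big(e^{P/j}e^{R/j}e^{-P/j}e^{-R/j}\big)^{j^2}$$
uniformly on the cube.

*Step 2. The structure of $\mathfrak w$.* Write $\mathfrak k=\mathfrak c\oplus\mathfrak s$, where $\mathfrak c$ is the centre and $\mathfrak s$ is semisimple. Averaging over the identity component of $K$ is the projection on $\mathfrak c$. So $\mathfrak w=\mathfrak w_{\mathfrak c}\oplus\mathfrak w_{\mathfrak s}$, where the summands consist of the elements with values in $\mathfrak c$ and in $\mathfrak s$.

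Suppose that the largest degree $D$ occurring in $\mathfrak w_{\mathfrak s}$ is positive. Fix $y_0\in\mathbf R^s$. The values at $y_0$ of the degree $D$ homogeneous parts of the elements of $\mathfrak w_{\mathfrak s}$ form an ideal of $\mathfrak s$. This ideal is commutative, because brackets of elements of $\mathfrak w_{\mathfrak s}$ have degree at most $D<2D$. So it is zero for every $y_0$, which contradicts the choice of $D$.

Therefore $\mathfrak w_{\mathfrak s}=\mathfrak s$. It follows that $\mathcal G=\exp(\mathfrak w_{\mathfrak c})K$ is a group with $\exp(\mathfrak w)\subset\mathcal G\subset\mathcal L$.

*Step 3. $\exp(\mathfrak w)$ contains a neighbourhood of $1$ in $\mathcal L$.* Otherwise there is a sequence $\ell_j\to1$ in $\mathcal L\setminus\exp(\mathfrak w)$. Fix a closed ball $W\subset\mathfrak w$ around $0$ on which $\exp$ is injective. Let $P_j$ minimize $\|\ell_j-e^P\|_2$ over $P\in W$, and let $\varepsilon_j>0$ be the minimum. Then $\varepsilon_j\to0$ and $P_j\to0$.

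Write $e^{-P_j}\ell_j=1+b_j\in\mathcal L$, so that $\|b_j\|_2=\varepsilon_j$. By (3), the distance from $b_j/\varepsilon_j$ to the finite-dimensional range of $\Pi$ tends to zero. Along a subsequence, $b_j/\varepsilon_j$ therefore converges in $L_2$. By Lemma 1.5 the limit is a polynomial $R(y)$. It is skew-Hermitian, since $b_j+b_j^*=-b_jb_j^*$ is $O(\varepsilon_j^2)$ in $L_1$. Thus
$$\|e^{-P_j}\ell_j-e^{\varepsilon_jR}\|_2=o(\varepsilon_j).$$
Taking the $\lfloor t/\varepsilon_j\rfloor$-th powers shows that $e^{tR}\in\mathcal L$ for all $t\geq0$, so $R\in\mathfrak w$. By the Baker-Campbell-Hausdorff formula, $e^{P_j}e^{\varepsilon_jR}\in\exp(W)$ for large $j$. This element is at distance $o(\varepsilon_j)$ from $\ell_j$, which contradicts the definition of $\varepsilon_j$.

*Step 4. Conclusion.* By Step 3 and the invariance of the distance, there is $\delta>0$ such that every element of $\mathcal L$ within distance $\delta$ of $\mathcal G$ belongs to $\mathcal G$. So the set of windows with $\Phi_{x,\eta}\in\mathcal G$ is open and closed. It contains the small windows at a Lebesgue point, and therefore it contains all windows.

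In particular $\Phi$ agrees almost everywhere with a real-analytic map. On one cube this map is $e^PU$, with $U\in K$ and $P$ a $\mathfrak c$-valued polynomial of degree $\leq k$. The identity extends to $\Omega$ by analytic continuation. Since $U$ normalizes $\mathfrak c$, this is (a). □

### 1.4. Proof of Corollary 1.3

For $u\in C(K)$, write $u^{(d)}(x)=u(p(x_1)\cdots p(x_d))$. The Kawada-Itô theorem [4] says that, for aperiodic $p$, the law of $p(x_1)\cdots p(x_d)$ converges weakly to Haar measure. Hence $\langle u^{(d)},v^{(d)}\rangle\to\langle u,v\rangle_{L_2(K)}$ for continuous $u,v$.

If $u$ is a finite combination of elements of $\Gamma_k$, then $u^{(d)}$ is a sum of a bounded number of $(k,1)$-neurons. So the upper limit of the error is at most $\|f-u\|_2$, and therefore at most $\|f-f_k\|_2$.

Let $\pi$ be an irreducible unitary representation of $K$. The essential range of $p$ generates a dense subgroup, so Theorem 1.2 applies to $\pi\circ p$. Suppose that (a) holds, and let $A$ be the closure of the exponential of the commutative algebra. Then $\pi(K)$ normalizes $A$, and the essential range of $p$ lies in one coset of the closed normal subgroup $\pi^{-1}(A)$. By aperiodicity $\pi(K)\subset A$. So $\pi$ is one-dimensional and belongs to $\Gamma_k$. Every other $\pi$ therefore satisfies (b).

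Let $v$ be a finite combination of coefficients of irreducible representations outside $\Gamma_k$, with $\|v\|_2=1$. In the infimum we may assume $\|G\|_2\leq2\|f\|_\infty$, since otherwise $G=0$ does better. Then (1) shows that $\langle G,v^{(d)}\rangle\to0$ uniformly in $G$. So the lower limit of the error is at least $|\langle f,v\rangle|$. By the Peter-Weyl theorem, the supremum of this quantity over $v$ is $\|f-f_k\|_2$. □

## 2. Analysis on the torus

To prove Proposition 1.4 we attach to $G$ an infinite matrix, depending linearly on $G$. A weighted trace of this matrix is the integral to be estimated. Its Hilbert-Schmidt norm is controlled by $\|G\|_2$, and the ranks of its blocks are controlled by $r$. In this section $C$ denotes constants that depend only on $k,S,n$, and $\tau\leq1/4$ is small in terms of these parameters.

### 2.1. One factor

Let $\ell$ be $\tau$-admissible. Put
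$$L=\Pi\ell,\qquad h=\ell-L,\qquad\varepsilon=\|\ell-1\|_2,\qquad Z=\sum_{\alpha\in\mathbf Z^S}\tau^{2|\alpha|}.$$
Then $1\leq Z\leq C$. For $1\leq j\leq S$, let
$$H_j=\sum_{|\beta|>k}\frac{i\beta_j}{\beta_1^2+\dots+\beta_S^2}\,\hat h(\beta)\,e_\beta .$$
We have $h=-\sum_j\partial_jH_j$, and all the functions $H_j$ and $\partial_{j'}H_j$ have $L_2$ norm at most $\varepsilon$.

Let $\mathcal I$ be the disjoint union of $\mathbf Z^S$ and $\{1,\dots,S\}$. To each $a\in\mathcal I$ we attach a cost $c(a)$, a scalar differential operator $D_a$ and a matrix-valued function $V_a$:
$$\begin{aligned}
c(\alpha)&=|\alpha|,& D_\alpha&=(2\tau)^{|\alpha|}e_\alpha,& V_\alpha&=2^{-|\alpha|}e_{-\alpha}L&&(\alpha\in\mathbf Z^S),\\
c(j)&=k,& D_j&=\tau^{1/2}\partial_j,& V_j&=Z\tau^{-k-1/2}H_j&&(1\leq j\leq S).
\end{aligned}$$
Here $D_\alpha$ acts by multiplication. The transposed operators are $D_\alpha^t=D_\alpha$ and $D_j^t=-D_j$. By construction,
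$$\sum_{a\in\mathcal I}\tau^{c(a)}D_a^tV_a=ZL+Zh=Z\ell,\tag{5}$$
and the series converges absolutely in $L_2$.

**Lemma 2.1.** *If $C_0$ is large enough and $\tau\leq1/C_0$, then for every $\psi\in L_2(\mathbf T^S;\mathbf C^n)$,*
$$\sum_{a,b\in\mathcal I}\Big|\int(D_a^tV_b)\,\psi\Big|^2\leq Z\lambda(\ell)\,\|\psi\|_2^2 .\tag{6}$$

*Proof.* Since $\mathcal T_k$ is finite-dimensional, $\|L-1\|_\infty$ and $\|\partial_jL\|_\infty$ are at most $C\varepsilon$. Moreover $E=LL^*-1$ satisfies
$$\|E\|_\infty\leq C\varepsilon^2 .\tag{7}$$
This is trivial if $L=1$. If $\ell=1+X$ is unitary, then $X+X^*=-XX^*$, so $E=(\Pi X)(\Pi X)^*-\Pi(XX^*)$. Then (7) follows because $\Pi$ is bounded from $L_1$ to $L_\infty$.

Write $u=L\psi=v+u'$, where $v\in\mathbf C^n$ is the mean of $u$. Then $\|\psi\|_2\leq2\|u\|_2$. The function $\psi'=\psi-v=u'+(1-L)\psi$ satisfies
$$\|\psi'\|_2^2\leq C\big(\|u'\|_2^2+\varepsilon^2\|u\|_2^2\big).$$
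We split the sum in (6) into four parts.

- For $(a,b)=(\alpha,\beta)$, the integral is $(2\tau)^{|\alpha|}2^{-|\beta|}\hat u(\beta-\alpha)$. The total coefficient of $|\hat u(\gamma)|^2$ is $\sum_\alpha(4\tau^2)^{|\alpha|}4^{-|\alpha+\gamma|}$. This equals $Z$ for $\gamma=0$ and is at most $\frac14+C\tau^2$ otherwise. These terms contribute at most $Z|v|^2+(\frac14+C\tau^2)\|u'\|_2^2$.

- For $(a,b)=(j,\beta)$, the integral is $\tau^{1/2}2^{-|\beta|}\big(i\beta_j\hat u(\beta)-\widehat{(\partial_jL)\psi}(\beta)\big)$. These terms contribute at most $C\tau(\|u'\|_2^2+\varepsilon^2\|u\|_2^2)$.

- For $(a,b)=(\alpha,j)$, the integral is $Z\tau^{-k-1/2}(2\tau)^{|\alpha|}\big(\hat H_j(-\alpha)v+\int e_\alpha H_j\psi'\big)$. The coefficient $\hat H_j(-\alpha)$ vanishes unless $|\alpha|\geq k+1$. Since $\varepsilon\leq\tau^{k+1}$, these terms contribute at most
$$C\tau^{-2k-1}\big(\tau^{2k+2}\varepsilon^2|v|^2+\varepsilon^2\|\psi'\|_2^2\big)\leq C\tau\big(\varepsilon^2|v|^2+\|\psi'\|_2^2\big).$$

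- For $(a,b)=(j',j)$, the integral is $-Z\tau^{-k}\int(\partial_{j'}H_j)\psi'$, because $\partial_{j'}H_j$ has mean zero. These terms contribute at most $C\tau^2\|\psi'\|_2^2$.

For small $\tau$, the left side of (6) is therefore at most
$$Z(1+C\tau\varepsilon^2)|v|^2+\tfrac12\|u'\|_2^2 .\tag{8}$$

Let $\kappa$ be the largest eigenvalue of $\int E$. Then $\|\int LL^*\|=1+\kappa$ and $|\kappa|\leq C\varepsilon^2$. Pointwise we have $|\psi|^2=\langle(1+E)^{-1}u,u\rangle\geq\langle(1-E)u,u\rangle$. By (7),
$$\begin{aligned}
\|\psi\|_2^2&\geq(1-\kappa)|v|^2-C\varepsilon^2|v|\,\|u'\|_2+(1-C\varepsilon^2)\|u'\|_2^2\\
&\geq(1-\kappa-C\varepsilon^4)|v|^2+\tfrac34\|u'\|_2^2 .
\end{aligned}$$
Comparing with (8), and using $\varepsilon^2\leq\tau$, we see that (6) holds with the constant
$$\max\Big(\frac{Z(1+C\tau\varepsilon^2)}{1-\kappa-C\varepsilon^4},\ \frac23\Big)\leq Z(1+\kappa+C_0\tau\varepsilon^2)=Z\lambda(\ell).\qquad\square$$

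### 2.2. Proof of Proposition 1.4

Both sides of the inequality are continuous in $G\in L_2$. Each function $g$ can be approximated by smooth functions in $L_2$ of the law of $(q_1,\dots,q_m)$. So we may assume that all the $g$ are smooth.

Let $V^i_b$ be the functions attached to $\ell_i$ in §2.1. For $a,b\in\mathcal I^N$, put $c(a)=\sum_ic(a_i)$ and $D_a=D_{a_1}\otimes\dots\otimes D_{a_N}$, and let
$$V_b=A_0V^1_{b_1}(\theta_1)A_1\cdots V^N_{b_N}(\theta_N)A_N .$$
Fix unit vectors $\xi,\xi'\in\mathbf C^n$, and define the scalar matrix
$$M_{a,b}=\int G\,\langle(D_a^tV_b)\xi,\xi'\rangle=\int(D_aG)\,\langle V_b\xi,\xi'\rangle .$$

*Step 1. The trace.* Put $F=A_0\ell_1(\theta_1)A_1\cdots\ell_N(\theta_N)A_N$. By (5),
$$\sum_a\tau^{c(a)}M_{a,a}=Z^N\int G\,\langle F\xi,\xi'\rangle .\tag{9}$$

*Step 2. The Hilbert-Schmidt norm.* Apply Lemma 2.1 in the variable $\theta_1$, then in $\theta_2$, and so on. At each stage $\psi$ is the vector obtained by integrating $G$ against all the later factors applied to $\xi$. This gives
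$$\|M\|_{HS}^2\leq Z^N\prod_i\|A_i\|^2\prod_i\lambda(\ell_i)\ \|G\|_2^2 .\tag{10}$$

*Step 3. The ranks.* Let $M_t$ be the finite square block of $M$ on the indices of cost $t$. Let $\delta_t$ be the dimension of $\mathcal T_t$ on $(\mathbf T^S)^N$.

Differentiating $A\cdot(\partial^\beta g)(q_1,\dots,q_m)$ once gives a sum of terms of the same form, in which $|\beta|$ has increased by at most $1$ and the degree of $A$ by at most $k$. The operator $D_a$ contains at most $N$ derivatives, and each has cost $k$. So if $c(a)=t$, then $D_a$ maps a given neuron into
$$\sum_{\beta\in\mathbf N^m,\ |\beta|\leq N}\mathcal T_{t+m}\cdot(\partial^\beta g)(q_1,\dots,q_m),$$
a space that does not depend on $a$. The row of $M$ with index $a$ is the image of $D_aG$ under a fixed linear map. Hence
$$\operatorname{rank}M_t\leq r\binom{N+m}m\delta_{t+m}.$$
Since $\sum_{t\geq0}\tau^{2t}\delta_t=Z^N/(1-\tau^2)\leq2Z^N$, we obtain
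$$\sum_{t\geq0}\tau^{2t}\operatorname{rank}M_t\leq2r\binom{N+m}m\tau^{-2m}Z^N .\tag{11}$$

*Step 4. Conclusion.* The trace of a matrix is at most the sum of its singular values in modulus, so $|\operatorname{tr}M_t|\leq(\operatorname{rank}M_t)^{1/2}\|M_t\|_{HS}$. By the Cauchy-Schwarz inequality,
$$\Big|\sum_a\tau^{c(a)}M_{a,a}\Big|^2\leq\Big(\sum_t\tau^{2t}\operatorname{rank}M_t\Big)\|M\|_{HS}^2 .$$
Insert (9), (10) and (11). The factors $Z^{2N}$ cancel, and taking the supremum over $\xi,\xi'$ proves the Proposition. □
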